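# Shadow prices near extinction in a random environment—How fast the last fish gains value and when a few survivors matter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shadow price of a renewable resource may become infinite at extinction even if marginal benefits are bounded. This paper determines when this happens, and at what rate, for a stock with several classes in a finite-state Markov environment. We assume free disposal, a positive value for every nonzero stock, and an irreducible linearization of growth at zero with a remainder of higher power order. Let $\Lambda(s)$ be the growth rate of the $s$-th moment of the linearized stock and $\rho$ the discount rate. Two results are shown. First, if $\Lambda(1)>\rho$, the value function is asymptotic to a homogeneous function of degree $\theta<1$, where $\Lambda(\theta)=\rho$. Otherwise it is at most linear, except in one logarithmic boundary case. In concave models this gives a necessary and sufficient condition for infinite shadow prices, together with their rate. Second, in concave models with $\Lambda(1)>\rho$, a catastrophe that spares a fraction $\varepsilon$ of the stock enters the *ex ante* co-state equation at the exact order $\varepsilon^\theta$. With a constant hazard rate, any $\varepsilon>0$ makes the *ex ante* shadow price infinite at zero, even when it is bounded under total collapse.

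*JEL classifications:* C61, Q22, Q54

*Keywords:* Catastrophic risk, Structured populations, Moment Lyapunov exponent, Shadow prices

## 1. Introduction

How a resource should be managed before a catastrophe depends on the value of what is left afterwards. When the catastrophe is severe, one therefore needs to know how the value function behaves close to extinction. Nævdal (2016) obtained two results on this question. In the linear fishery of Clark and Munro (1975), the shadow price tends to infinity as the stock vanishes if the intrinsic growth rate exceeds the discount rate (his Proposition 2). This price nevertheless drops out of the *ex ante* optimality conditions as the collapse becomes total (his Proposition 3). Nævdal and Skonhoft (2018) proved divergence of the shadow price under weak conditions in the canonical deterministic fishery, and extended their analysis to a particular class of age-structured models.

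The present paper sharpens both of Nævdal's results in a model with any number of age classes or patches, a random environment and recurrent mortality shocks. Under assumptions A1–A3 below, Propositions 1 and 2 classify the behavior of the value function at zero, and Proposition 1 gives an exact asymptotic equivalent. Neither requires concavity. For concave models, Proposition 3 turns the classification into a necessary and sufficient condition for infinite shadow prices, with rates. Propositions 4 and 5 then show, for concave models in the power-law case, that total collapse can be a poor approximation to near-total collapse.

Rates are available in some one-dimensional settings. In the deterministic linear fishery a power law can be read off Nævdal's closed-form shadow price, and scalar diffusion models admit similar formulas (Alvarez and Shepp, 1998). Mitra and Roy (2023) estimate the slope of the optimal policy near zero in a one-sector stochastic growth model. To the best of my knowledge, neither the criterion nor the rate has been obtained for a structured stock in a random environment, where no closed form is generally available.

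Several tools come from the theory of uncontrolled random systems. The function $\Lambda$ is the moment Lyapunov exponent of Arnold (1984). The eigenfunctions in Lemma 1 are constructed as in Kesten (1973) and Buraczewski et al. (2014, Proposition 3.1). Correcting one eigenfunction by another to absorb nonlinear terms follows Baxendale and Stroock (1988). Benaïm and Strickler (2019) use linearization at zero to study persistence under random switching. In one dimension, the equation $\Lambda(\theta)=\rho$ also determines the tail exponents of Beare et al. (2022). The additional difficulty here is that the optimal policy is unknown and the value function is not known to be continuous. The proofs use its monotonicity instead.

## 2. How fast shadow prices grow near extinction—when the last fish is worth infinity

The stock is a vector $x\in\mathbb R^n_+$. We write $|x|=\sum_j|x_j|$, and $x\gg y$ if $x_j>y_j$ for all $j$. The environment $I_t$ is an irreducible Markov chain on $\{1,\dots,m\}$. In environment $i$, an event of type $k$ occurs at rate $q_{ik}\ge0$, where $k=i$ is allowed. The event moves the environment to $k$ and multiplies the stock by $b_{ik}\in(0,1]$. Between events,

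$$dX_t=\big(G(X_t,I_t)-u_t\big)\,dt-dD_t. \tag{1}$$

The harvest $u_t$ lies in a set $U(X_t,I_t)\subseteq\mathbb R^n_+$ that contains $0$. The nondecreasing process $D$ represents free disposal and may jump at any time, including time zero. A *plan* is a triple $(X,u,D)$ with $X\ge0$ that is progressively measurable with respect to the history of events. The *passive plan* $X^0$ has $u=D=0$. For $\rho>0$, the value function is

$$V(x,i)=\sup_{\text{plans}}E_{x,i}\int_0^\infty e^{-\rho t}F(X_t,u_t,I_t)\,dt. \tag{2}$$

We assume the following for some $K,L>0$ and $\gamma\in(0,1]$.

**A1.** $G(\cdot,i)$ is locally Lipschitz, $G_j(x,i)\ge0$ when $x_j=0$, and $\sum_jG_j(x,i)\le0$ when $|x|\ge K$. Near zero, $G(x,i)=A_ix+O(|x|^{1+\gamma})$ with $A_i$ irreducible.

**A2.** $F$ is Borel and $F(x,u,i)\le F(x,0,i)+L|u|$. The stock benefit $F(x,0,i)$ is nonnegative and locally bounded, and near zero it equals $\langle f_i,x\rangle+O(|x|^{1+\gamma})$.

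**A3.** $V(x,i)>0$ for all $x\ne0$ and all $i$.

The vectors $f_i$ and the off-diagonal entries of $A_i$ are then nonnegative. We call the model *concave* if, for each $i$, the components of $G$ are concave, the graph of $U$ is convex, and $F$ is concave on that graph.

Free disposal makes $V$ nondecreasing. It does not change the value if $U$ is independent of $x$, $F$ is nondecreasing in $x$, and each $G_j$ is nondecreasing in the other classes. In that case the same harvest without disposal leaves a larger stock. This covers Nævdal's fishery, where $n=m=1$, there are no events, and $F=pu$.

Choose $a>0$ so that $\sum_jG_j(x,i)\le a|x|$, all entries of $A_i+a\,\mathrm{Id}$ are nonnegative, and all column sums of $A_i$ are at most $a$. Let $B_t$ be the product of the factors $b_{ik}$ realized by time $t$. Summing Eq. (1) over classes gives, for every plan,

$$|X_t|\le B_te^{at}|x|,\qquad |X_t|\le\max\{|x|,K\},\qquad \int_0^t|u_s|\,ds\le|x|+a\int_0^t|X_s|\,ds. \tag{3}$$

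Hence $V(0,i)=0$, and $V$ is bounded on bounded sets.

The linearized stock is $M_tx$, where $M_t=B_tN_t$, $\dot N_t=A_{I_t}N_t$ and $N_0=\mathrm{Id}$. Define

$$\Lambda(s)=\lim_{t\to\infty}\frac1t\log E_i|M_tx|^s,\qquad P_t\varphi(x,i)=e^{-\rho t}E_i\,\varphi(M_tx,I_t).$$

We need four lemmas, none of which uses A3. Lemmas 1, 2 and 4 are proven in Appendix A.

**Lemma 1.** For $s>0$, the limit $\Lambda(s)$ exists and is independent of $x\neq0$ and $i$. It is continuous in $s$, and $\Lambda(s)/s$ is nondecreasing. For each $s$ there are nonzero finite measures $\nu_i$, carried by a compact set of vectors $y\gg0$, such that

$$h_s(x,i)=\int\langle y,x\rangle^s\,\nu_i(dy)\quad\text{satisfies}\quad P_th_s=e^{(\Lambda(s)-\rho)t}h_s. \tag{4}$$

Thus $h_s$ is increasing, homogeneous of degree $s$ and smooth away from zero. Moreover, $h_s\asymp|x|^s$ and $\partial_jh_s\asymp|x|^{s-1}$, where $\asymp$ means that the ratio lies between positive constants.

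For $s=1$ we have $h_1(x,i)=\langle w_i,x\rangle$ with $w_i\gg0$. Differentiating Eq. (4) at $t=0$ gives

$$A_i^{\top}w_i+\sum_kq_{ik}(b_{ik}w_k-w_i)=\Lambda(1)\,w_i. \tag{5}$$

So $\Lambda(1)$ is the dominant eigenvalue of an explicit $nm\times nm$ matrix. If $\Lambda(1)>\rho$, Lemma 1 gives a unique $\theta\in(0,1)$ with $\Lambda(\theta)=\rho$, and $\Lambda(s)-\rho$ has the sign of $s-\theta$. In that case we write $h=h_\theta$, so that $P_th=h$.

The next lemma links the control problem to the linear system. Given $T>0$, let $R^+(x,i)$ be the supremum over plans of the expected discounted benefit on $[0,T]$. Let $R^0(x,i)$ be that benefit under the passive plan. By A2 and Eq. (3), $0\le R^0\le R^+=O(|x|)$.

**Lemma 2.** Fix $T>0$. There is a constant $C$ such that the following holds for small $x\neq0$, with $\omega=C|x|^\gamma<1$. Every plan satisfies $X_T\le(1+\omega)M_Tx$, and $X^0_T\gg(1-\omega)M_Tx$. If $\varphi$ is a bounded Borel function on the states $(\xi,k)$ with $0<|\xi|\le2e^{aT}|x|$, then

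$$\varphi\ge V\ \Longrightarrow\ V(x,i)\le R^+(x,i)+P_T\varphi((1+\omega)x,i), \tag{6}$$

$$\varphi\le V\ \Longrightarrow\ V(x,i)\ge R^0(x,i)+P_T\varphi((1-\omega)x,i). \tag{7}$$

Taking $T=1$ yields a comparison principle. Let $S_\delta$ be the shell of states with $\delta<|x|\le2e^a\delta$.

**Lemma 3.** Let $\delta$ be small, and let $\varphi$ be bounded and Borel on $0<|x|\le2e^a\delta$.

(a) Suppose $\varphi\ge V$ on $S_\delta$, and $\varphi(x,i)\ge R^+(x,i)+P_1\varphi((1+\omega)x,i)$ for $0<|x|\le\delta$. Then $\varphi\ge V$ for $0<|x|\le\delta$.

(b) Suppose $\varphi\le V$ on $S_\delta$, and $\varphi(x,i)\le R^0(x,i)+P_1\varphi((1-\omega)x,i)$ for $0<|x|\le\delta$. Then $\varphi\le V$ for $0<|x|\le\delta$.

**Proof.** For (a), let $d$ be the supremum of $(V-\varphi)^+$ over $0<|x|\le2e^a\delta$. It is finite. Applying Eq. (6) to $\varphi+d$ gives $d\le e^{-\rho}d$, so $d=0$. Part (b) follows in the same way from Eq. (7). □

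The last lemma says that the linear system, started from two different states, can arrive just below and just above one common point.

**Lemma 4.** Assume $\Lambda(1)>0$. Let $\eta\in(0,1)$, and let $(y,i)$ and $(y',i')$ be states with $y,y'\ne0$. There are $z\gg0$ and $T,T'>0$ such that the events

$$\mathcal E=\{I_T=1,\ (1-\eta)z\ll M_Ty\ll z\},\qquad \mathcal E'=\{I_{T'}=1,\ z\ll M_{T'}y'\ll(1+\eta)z\}$$

satisfy $\Pr_i(\mathcal E)>0$ and $\Pr_{i'}(\mathcal E')>0$.

We can now state the main result.

**Proposition 1.** Assume A1–A3 and $\Lambda(1)>\rho$. Then there is a constant $c\in(0,\infty)$ such that

$$\lim_{x\to0}\frac{V(x,i)}{h(x,i)}=c\qquad\text{for every }i. \tag{8}$$

The limit is uniform in the composition $x/|x|$ of the stock.

**Proof.** Let $\overline c$ and $\underline c$ be the upper and lower limits of $V/h$ as $x\to0$, taken over all environments. We first show that both are positive and finite and are nearly attained in every small shell. We then show that they are equal.

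*Step 1.* Fix $s$ with $\theta<s<\min\{1,\theta+\gamma\}$, and put $\zeta=e^{\Lambda(s)-\rho}>1$. Since $\omega h=o(|x|^s)$, Eq. (4) gives a constant $c_1>0$ such that, for small $x$,

$$P_1(h-h_s)((1+\omega)x,i)\le(1+\omega)h-\zeta h_s\le h-h_s-c_1|x|^s, \tag{9}$$

$$P_1(h+h_s)((1-\omega)x,i)\ge(1-\omega)(h+\zeta h_s)\ge h+h_s. \tag{10}$$

The functions on the right are evaluated at $(x,i)$.

Let $\overline c(\delta)$ and $\underline c(\delta)$ be the supremum and infimum of $V/h$ on $S_\delta$. The first is finite. The second is positive by A3 and monotonicity, because each stock in $S_\delta$ dominates $(\delta/n)e_j$ for some coordinate vector $e_j$. Let $\tau(\delta)$ be the supremum of $h_s/h$ on $S_\delta$, so that $\tau(\delta)\to0$ as $\delta\to0$. Choose $C_1$ with $R^+\le C_1|x|$ near zero, and put

$$\alpha=\max\Big\{\frac{\overline c(\delta)}{1-\tau(\delta)},\ \frac{C_1}{c_1}\delta^{1-s}\Big\},\qquad\alpha'=\frac{\underline c(\delta)}{1+\tau(\delta)}.$$

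By Eqs. (9) and (10), Lemma 3 applies to $\alpha(h-h_s)$ and $\alpha'(h+h_s)$. Hence $\alpha'h\le V\le\alpha h$ for $0<|x|\le\delta$, and

$$0<\alpha'\le\underline c\le\overline c\le\alpha<\infty.$$

Letting $\delta\to0$ gives $\overline c\le\liminf\overline c(\delta)$ and $\underline c\ge\limsup\underline c(\delta)$. By definition, also $\limsup\overline c(\delta)\le\overline c$ and $\liminf\underline c(\delta)\ge\underline c$. Therefore

$$\overline c(\delta)\to\overline c,\qquad\underline c(\delta)\to\underline c. \tag{11}$$

*Step 2.* By Eq. (11) and compactness, there are $\delta_l\to0$ and states $(x_l,i)$ and $(x_l',i')$ in the same shell $S_{\delta_l}$ such that

$$\frac Vh(x_l,i)\to\overline c,\qquad\frac Vh(x'_l,i')\to\underline c,\qquad\frac{x_l}{\delta_l}\to y\neq0,\qquad\frac{x'_l}{\delta_l}\to y'\ne0.$$

Fix $\eta\in(0,1)$ and take $z,T,T'$ from Lemma 4. Along a subsequence, $(V/h)(\delta_lz,1)$ converges to some number $v$.

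Let $\overline c_l$ be the supremum of $V/h$ over $0<|\xi|\le2e^{aT}|x_l|$, so that $\overline c_l\to\overline c$. On this region define

$$\varphi_l(\xi,k)=\begin{cases}\min\{\overline c_lh(\xi,1),\,V(\delta_lz,1)\}&\text{if }k=1\text{ and }\xi\le\delta_lz,\\ \overline c_lh(\xi,k)&\text{otherwise.}\end{cases}$$

Monotonicity gives $\varphi_l\ge V$. The random variables $\delta_l^{-\theta}\varphi_l((1+\omega)M_Tx_l,I_T)$ are uniformly bounded. Their upper limit is at most $\overline c\,h(M_Ty,I_T)$ everywhere, and at most $v\,h(z,1)$ on $\mathcal E$. Divide Eq. (6) at $(x_l,i)$ by $\delta_l^\theta$. Since $R^+=o(\delta_l^\theta)$, the reverse Fatou lemma gives

$$\overline c\,h(y,i)\le e^{-\rho T}E_i\big[\overline c\,h(M_Ty,I_T)\mathbf 1_{\mathcal E^c}+v\,h(z,1)\mathbf 1_{\mathcal E}\big].$$

Using $P_Th=h$, this becomes

$$\overline c\,E_i\big[h(M_Ty,1)\mathbf 1_{\mathcal E}\big]\le v\,h(z,1)\,{\Pr}_i(\mathcal E).$$

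On $\mathcal E$ we have $h(M_Ty,1)\ge(1-\eta)^\theta h(z,1)$. Hence $v\ge(1-\eta)^\theta\,\overline c$.

For the other bound, let $\underline c_l\to\underline c$ be the infimum of $V/h$ over $0<|\xi|\le2e^{aT'}|x_l'|$. Define a minorant of $V$ that equals $\max\{\underline c_lh,V(\delta_lz,1)\}$ where $k=1$ and $\xi\ge\delta_lz$, and equals $\underline c_lh$ elsewhere. Eq. (7) at $(x'_l,i')$, Fatou's lemma and $P_{T'}h=h$ give

$$\underline c\,E_{i'}\big[h(M_{T'}y',1)\mathbf 1_{\mathcal E'}\big]\ge v\,h(z,1)\,{\Pr}_{i'}(\mathcal E').$$

Hence $v\le(1+\eta)^\theta\,\underline c$. Thus $(1-\eta)^\theta\,\overline c\le(1+\eta)^\theta\,\underline c$ for every $\eta$, and $\overline c=\underline c$. □

Preferences, harvesting technology and density dependence affect only the number $c$. The exponent, and the dependence on composition and environment, are fixed by discounting and by growth at low density. The remaining cases are as follows.

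**Proposition 2.** Assume A1–A3.

(a) If $\Lambda(1)=\rho$ and some $f_i\ne0$, then $V(x,i)\asymp|x|\log(1/|x|)$ near zero in every environment.

(b) If $\Lambda(1)<\rho$, or if $\Lambda(1)=\rho$ and all $f_i=0$, then $V(x,i)=O(|x|)$.

**Proof.** Let $s\in(0,1]$ satisfy $\Lambda(s)<\rho$. Near zero, $(1+\omega)e^{\Lambda(s)-\rho}$ is bounded by a constant less than one. Lemma 3(a) therefore applies to a large multiple of $h_s$. Without using A3, we obtain

$$\Lambda(s)<\rho,\quad 0<s\le1\quad\Longrightarrow\quad V=O(|x|^s). \tag{12}$$

This settles the case $\Lambda(1)<\rho$. From now on let $\Lambda(1)=\rho$.

For (a), put $\psi=-h_1\log h_1$ and $Z=h_1(M_1x,I_1)/h_1(x,i)$. The variable $Z$ is bounded uniformly in $(x,i)$, and $EZ=e^\rho$. We have $\psi-P_1\psi=e^{-\rho}E[Z\log Z]\,h_1$, so Jensen's inequality gives $\rho h_1\le\psi-P_1\psi\le Ch_1$. Apply this at $(1\pm\omega)x$ and note that $\psi((1\pm\omega)x,i)=\psi(x,i)+o(|x|)$. For small $x$ it follows that

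$$\tfrac12\rho\,h_1(x,i)\le\psi(x,i)-P_1\psi((1\pm\omega)x,i)\le2C\,h_1(x,i).$$

Thus Lemma 3(a) applies to a large multiple of $\psi$.

The proof of Lemma 2 shows that $X^0_t=M_tx+O(|x|^{1+\gamma})$ uniformly on $[0,1]$. Hence

$$R^0(x,i)=E_i\int_0^1e^{-\rho t}\langle f_{I_t},M_tx\rangle\,dt+O(|x|^{1+\gamma}).$$

For $t>0$, the matrix $M_t$ has positive entries by Eq. (A.1), and every environment has positive probability. So $R^0$ is at least a positive multiple of $|x|$ near zero. Lemma 3(b) then applies to a small multiple of $\psi$, which proves (a).

Now let all $f_i=0$, and put $g(x,i)=G(x,i)-A_ix$. Take the inner product of Eq. (A.2) with $e^{-\rho T}w_{I_T}$. Taking expectations and using $P_th_1=h_1$ and the Markov property, we find that every plan satisfies

$$0\le h_1(x,i)+E\int_0^Te^{-\rho t}\langle w_{I_t},\,g(X_t,I_t)-u_t\rangle\,dt.$$

This bounds the expected discounted harvest. Together with A2, it gives $V\le C|x|+C\widetilde V$ near zero, where $\widetilde V$ is the value function for the benefit $|x|^{1+\gamma}$. In that auxiliary problem, $R^+=O(|x|^{1+\gamma})$.

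Put $\sigma=1+\gamma/2$, so that $\Lambda(\sigma)\ge\sigma\rho>\rho$. The computation in Eq. (9) holds with $h_1,h_\sigma$ in place of $h,h_s$. By Lemma 3(a), $\widetilde V$ is bounded near zero by a multiple of $h_1-h_\sigma$. Hence $V=O(|x|)$. □

In a concave model $V(\cdot,i)$ is concave, because a convex combination of two plans is again a plan once the extra growth is discarded. A *shadow price* $\mu(x,i)$ at $x\gg0$ is any supergradient of $V(\cdot,i)$. We say that $x\to0$ in a *balanced* way if all shares $x_j/|x|$ stay bounded away from zero. For $n=1$ this is no restriction.

**Proposition 3.** Assume A1–A3 and that the model is concave. Let $x\to0$ with $x\gg0$.

(a) If $\Lambda(1)>\rho$, then $\mu_j\ge(c+o(1))\,\partial_jh(x,i)$ for every $j$, and $\langle\mu,x\rangle/V\to\theta$. If the approach is balanced, then

$$\mu_j(x,i)\sim c\,\partial_jh(x,i)\asymp|x|^{\theta-1}. \tag{13}$$

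(b) If $\Lambda(1)=\rho$ and some $f_i\ne0$, then every $\mu_j$ is at least a positive multiple of $\log(1/|x|)$. If the approach is balanced, then $\mu_j\asymp\log(1/|x|)$.

(c) In all other cases, $\mu$ stays bounded along every balanced approach.

In particular, shadow prices tend to infinity at extinction if and only if the model is in case (a) or (b).

**Proof.** For (a), it suffices to consider sequences $x_l=\delta_ly_l$ with $\delta_l\to0$, $|y_l|=1$ and $y_l\to y$. By Proposition 1, $V_l(\xi)=\delta_l^{-\theta}V(\delta_l\xi,i)$ converges to $c\,h(\xi,i)$ uniformly on bounded sets. The vector $\pi_l=\delta_l^{1-\theta}\mu(x_l,i)$ is a supergradient of $V_l$ at $y_l$, so

$$t\langle\pi_l,d\rangle\ge V_l(y_l+td)-V_l(y_l)\qquad\text{whenever }y_l+td\ge0.$$

Let $l\to\infty$ and then $t\downarrow0$. The choice $d=e_j$ gives $\liminf\pi_{l,j}\ge c\,\partial_jh(y,i)$. If $y\gg0$, the choice $d=-e_j$ gives the matching upper bound. The choices $d=\pm y_l$ give $\langle\pi_l,y_l\rangle\to\theta c\,h(y,i)$. Homogeneity now yields (a).

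For the lower bound in (b), use $\mu_j\ge[V(x+te_j,i)-V(x,i)]/t$ with $t$ a sufficiently large fixed multiple of $|x|$, and apply Proposition 2(a). Finally, $\mu\ge0$ and $V(0,i)=0$ imply $\mu_jx_j\le\langle\mu,x\rangle\le V(x,i)$. With Proposition 2, this gives the upper bounds in (b) and (c). □

In cases (a) and (b), every shadow price eventually exceeds $L$. Zero harvest is then the only maximizer of the Hamiltonian, as in the closed fishery that Nævdal and Skonhoft (2018) find at low stocks.

The proof of Proposition 1 has two immediate variants. First, suppose A2 is replaced by $F(x,0,i)\ge0$ and $F\le L(|x|+|u|)^\beta$, with $F$ Borel and $\theta<\beta\le1$. Then $R^+=O(|x|^\beta)$ by Jensen's inequality, and the proof goes through with $s<\beta$ and $\delta^{\beta-s}$ in place of $\delta^{1-s}$. So Eq. (8) also holds for the Inada benefit $|u|^\beta$ when $\beta>\theta$.

Second, suppose the remainder in A1 is only $o(|x|)$. Then Lemma 2 holds with $\omega=o(1)$. Applying Lemma 3 to multiples of $h_s$, with $s$ on either side of $\theta$, still gives $\log V/\log|x|\to\theta$.

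Three examples illustrate the criterion. In each we take a concave model satisfying A1–A3.

*Constant environment.* Let $m=1$ with no events. Let $r>\rho$ be the dominant eigenvalue of $A_1$ and $w$ its left eigenvector. Then $\theta=\rho/r$ and $h=\langle w,x\rangle^\theta$. Along balanced approaches, $\mu_j/\mu_k\to w_j/w_k$. Relative shadow prices thus converge to relative reproductive values, whatever the market prices of the classes.

*Certain extinction.* Let $n=m=1$, $G'(0)=1$ and $\rho=0.05$. Shocks arrive at rate $1/2$ and spare one percent of the stock. Then $\Lambda(s)=s-(1-0.01^s)/2$, so $\theta=1/2$ and $\mu\asymp x^{-1/2}$. Yet $X_t\le M_tx$ and $t^{-1}\log M_t\to1-\log10<0$. The last fish is worth infinity although the stock tends to zero almost surely under every plan.

*No favorable environment.* Let $n=m=2$, $q_{12}=q_{21}=2$, $b_{ik}=1$, and

$$A_1=\begin{pmatrix}-5&16\\1&-5\end{pmatrix},\qquad A_2=A_1^\top.$$

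Each matrix has dominant eigenvalue $-1$, so the value would be $O(|x|)$ if either environment were permanent. Solving Eq. (5) with $w_2$ equal to $w_1$ reversed gives $\Lambda(1)=\sqrt{54}-7\approx0.35$. With switching, shadow prices therefore diverge for every smaller discount rate.

## 3. Near-total collapse and *ex ante* management—why a few survivors matter

We now add a catastrophe that occurs once, at a constant hazard rate $\lambda>0$ and independently of the environment. It multiplies the stock by $\varepsilon\in[0,1]$ and leaves $G$, $F$ and $U$ unchanged. The model is concave throughout this section, so $V$ is Borel. The *ex ante* value is

$$W_\varepsilon(x,i)=\sup_{\text{plans}}E\int_0^\infty e^{-(\rho+\lambda)t}\big[F(X_t,u_t,I_t)+\lambda V(\varepsilon X_t,I_t)\big]\,dt. \tag{14}$$

The *ex post* shadow price enters the *ex ante* co-state equation through the term $\lambda\varepsilon\mu(\varepsilon x,i)$; see Nævdal (2016, Eq. (18)). His Proposition 3 states that this term vanishes as $\varepsilon\to0$. The next result gives its exact size and shows that the limits $\varepsilon\to0$ and $x\to0$ cannot be interchanged.

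**Proposition 4.** Assume A1–A3, concavity and $\Lambda(1)>\rho$.

(a) For fixed $x\gg0$, as $\varepsilon\to0$,

$$\varepsilon\mu(\varepsilon x,i)=\varepsilon^\theta\big(c\nabla h(x,i)+o(1)\big).$$

Also, $0\le W_\varepsilon-W_0\le(c+o(1))\,\varepsilon^\theta h$ uniformly on $|x|\le K$.

(b) For fixed $\varepsilon\in(0,1]$, we have $W_\varepsilon(x,i)\sim c\,\varepsilon^\theta h(x,i)$ as $x\to0$. The supergradients of $W_\varepsilon$ satisfy Proposition 3(a) with $c\varepsilon^\theta$ in place of $c$, and hence tend to infinity.

(c) If $\Lambda(1)<\rho+\lambda$, the supergradients of $W_0$ stay bounded along every balanced approach to zero.

**Proof.** The first claim in (a) follows from Eq. (13) and homogeneity.

Concavity gives $G(x,i)\le A_ix$, so $X_t\le M_tx$ for every plan by Eq. (A.2). Let $\Psi(d)$ be the supremum of $V/h$ over $0<|\xi|\le\min\{d,K\}$. It is bounded and tends to $c$ as $d\to0$. For $0<|x|\le K$, Eq. (3) gives

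$$V(\varepsilon X_t,I_t)\le\Psi(\varepsilon e^{at}|x|)\,\varepsilon^\theta h(M_tx,I_t).$$

Since $P_th=h$,

$$0\le W_\varepsilon(x,i)-W_0(x,i)\le\varepsilon^\theta h(x,i)\int_0^\infty\lambda e^{-\lambda t}\,\Psi(\varepsilon e^{at}|x|)\,dt. \tag{15}$$

The integral tends to $c$ as $\varepsilon|x|\to0$, which completes (a).

The function $W_0$ is the value in Eq. (2) with discount rate $\rho+\lambda$. By Eq. (12), $W_0=O(|x|^s)$ for each $s\in(0,1]$ with $\Lambda(s)<\rho+\lambda$. Taking $s=1$ proves (c), as in Proposition 3(c). Taking $s$ slightly above $\theta$ shows that $W_0=o(h)$ for every $\lambda>0$. Eq. (15) then gives $\limsup_{x\to0}W_\varepsilon/h\le c\varepsilon^\theta$.

For the lower bound, use the passive plan in Eq. (14). For each fixed $t>0$, Lemma 2 and Proposition 1 give

$$e^{-\rho t}E\,V(\varepsilon X^0_t,I_t)\ge(c+o(1))\,\varepsilon^\theta h(x,i)\qquad\text{as }x\to0.$$

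Integrating against $\lambda e^{-\lambda t}dt$ and using Fatou's lemma gives $\liminf_{x\to0}W_\varepsilon/h\ge c\varepsilon^\theta$. Since $W_\varepsilon$ is concave, the proof of Proposition 3(a) applies to it. □

The effect on policy can be computed in the linear fishery. Let $n=m=1$ with no events, $F=pu$ with $p>0$, and $u\in[0,\bar u]$ with $\bar u>\max G$. Let $G$ be twice continuously differentiable, with $G''<0$, $G(0)=G(K)=0$ and $r=G'(0)>\rho$. Then $\theta=\rho/r$, and we take $h=x^\theta$.

Integration by parts, as in Spence and Starrett (1975), bounds the objective in Eq. (14) by

$$px+\int_0^\infty e^{-(\rho+\lambda)t}\,\Pi_\varepsilon(X_t)\,dt,\qquad\Pi_\varepsilon(x)=p\big[G(x)-(\rho+\lambda)x\big]+\lambda V(\varepsilon x),$$

with equality if nothing is discarded. The function $\Pi_\varepsilon$ is continuous and strictly concave. Its unique maximizer $x_\varepsilon$ on $[0,K]$ is therefore an optimal *ex ante* steady state. At $\varepsilon=0$ the hazard rate is simply added to the discount rate, as in Polasky et al. (2011).

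**Proposition 5.** In this fishery, $x_\varepsilon>0$ for every $\varepsilon>0$, whereas $x_0=0$ if $r\le\rho+\lambda$. Put $J=\lambda c\theta/p$. As $\varepsilon\to0$,

$$\begin{aligned}
x_\varepsilon-x_0&\sim\frac{J\,x_0^{\theta-1}}{|G''(x_0)|}\,\varepsilon^\theta&&\text{if }r>\rho+\lambda,\\
x_\varepsilon&\sim\Big(\frac{J\varepsilon^\theta}{|G''(0)|}\Big)^{1/(2-\theta)}&&\text{if }r=\rho+\lambda,\\
x_\varepsilon&\sim\Big(\frac{J\varepsilon^\theta}{\rho+\lambda-r}\Big)^{1/(1-\theta)}&&\text{if }r<\rho+\lambda.
\end{aligned}$$

**Proof.** If $\varepsilon>0$, then $V(\varepsilon x)/x\to\infty$ as $x\to0$, so zero does not maximize $\Pi_\varepsilon$. The maximizer of $\Pi_0$ is zero if $r\le\rho+\lambda$, and it solves $G'(x_0)=\rho+\lambda$ otherwise. Since $\Pi_\varepsilon\to\Pi_0$ uniformly, $x_\varepsilon\to x_0<K$. For small $\varepsilon>0$ the maximum is therefore interior, and for some supergradient $\mu$,

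$$\rho+\lambda-G'(x_\varepsilon)=\frac\lambda p\,\varepsilon\mu(\varepsilon x_\varepsilon)\sim J\varepsilon^\theta x_\varepsilon^{\theta-1}. \tag{16}$$

The last step uses Eq. (13). In the three cases, the left side is asymptotic to $|G''(x_0)|(x_\varepsilon-x_0)$, $|G''(0)|x_\varepsilon$ and $\rho+\lambda-r$, respectively. □

Convergence is slow when $\theta$ is small. Consider the parameters of Nævdal's Fig. 1, namely $G(x)=x(1-x/10)$, $p=5$ and $\rho=0.05$. The steady state without risk is $x^*=4.75$, and $\theta=0.05$. Below $x^*$ it is optimal to wait, which gives

$$V(x)=\frac{pG(x^*)}{\rho}\left(\frac{x\,(10-x^*)}{(10-x)\,x^*}\right)^{\theta},\qquad c\approx223.4.$$

If one fish in a million survives, then $\varepsilon^\theta\approx0.50$. With $\lambda=0.1$, Eq. (16) gives $x_\varepsilon\approx4.39$, against $x_0=4.25$. These few survivors undo more than a quarter of the fall from $x^*$. With $\lambda=1$, the prospect of total collapse makes it optimal to empty the lake, while one survivor in a million gives $x_\varepsilon\approx2.3$.

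## 4. Summary and conclusion

For concave models satisfying A1–A3, the last fish is worth infinity exactly when the expected linearized stock grows faster than the discount rate, or grows at that rate while the standing stock yields a nonzero marginal benefit at zero. In the first case, value and shadow prices follow power laws determined by $\Lambda(\theta)=\rho$. The classification of the value function holds without concavity. The constant $c$ depends on the whole control problem and has not been computed in general, and Brownian noise is not covered.

In the power-law case, the same exponent measures how much the *ex post* shadow price matters before a catastrophe. Its influence disappears as the collapse becomes total, but only at the rate $\varepsilon^\theta$. For a fast-growing resource and a patient manager, a model of total collapse can therefore recommend depletion even though any positive survival fraction gives a positive steady state.

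## Appendix A. Proofs of Lemmas 1, 2 and 4

For each $t>0$ there is a nonrandom $\kappa_t>0$ such that

$$\kappa_t\le(N_t)_{jk}\le e^{at}\quad\text{for all }j,k,\qquad e^{-at}|x|\le|N_tx|\le e^{at}|x|\quad\text{for }x\ge0. \tag{A.1}$$

The upper bounds follow from the bound on column sums. For the lower bounds, note that $e^{at}N_t$ solves a linear equation with the nonnegative coefficient matrix $A_{I_t}+a\,\mathrm{Id}$. Its Picard series is increasing in the coefficients, so $e^{at}N_t\ge\mathrm{Id}$. Some environment $k$ is occupied for a total time of at least $t/m$. Replacing the coefficients by zero at all other times gives $e^{at}N_t\ge\exp\big((t/m)(A_k+a\,\mathrm{Id})\big)$. This matrix has positive entries by irreducibility.

**Proof of Lemma 1.** Let $\Delta$ be the unit simplex. For a family $\nu=(\nu_i)$ of finite measures on $\Delta$, put $\Phi_\nu(x,i)=\int\langle y,x\rangle^s\nu_i(dy)$. Define the family $Q_t\nu$ by requiring, for continuous $\chi$,

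$$\int\chi\,d(Q_t\nu)_i=E_i\int|M_t^\top y|^s\,\chi\Big(\frac{M_t^\top y}{|M_t^\top y|}\Big)\,\nu_{I_t}(dy).$$

Then $\Phi_{Q_t\nu}=e^{\rho t}P_t\Phi_\nu$. The families of total mass one form a weakly compact convex set. Applying $Q_1$ and normalizing the mass is a continuous self-map of this set. The Schauder–Tychonoff theorem therefore gives $\nu$ and $\ell\in\mathbb R$ with $Q_1\nu=e^\ell\nu$.

The map $t\mapsto e^{(\rho-\ell)t}P_t\Phi_\nu$ has period one. By the semigroup property, its average

$$h_s=\int_0^1e^{(\rho-\ell)t}P_t\Phi_\nu\,dt$$

satisfies $P_th_s=e^{(\ell-\rho)t}h_s$ for all $t$. We have $h_s=\Phi_{\nu'}$ with $\nu'=\int_0^1e^{-\ell t}Q_t\nu\,dt$, and hence also $h_s=e^{-\ell}\Phi_{Q_1\nu'}$.

Each component of $Q_1\nu'$ is nonzero, since the environment is irreducible. By Eq. (A.1), it is carried by $\{y\in\Delta:\min_jy_j\ge\kappa_1e^{-a}/n\}$. This gives the representation in Eq. (4), and so $h_s\asymp|x|^s$. Consequently $E_i|M_tx|^s\asymp e^{\ell t}|x|^s$, and $\Lambda(s)=\ell$.

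By Hölder's inequality $\Lambda$ is convex on $(0,\infty)$, hence continuous. By Jensen's inequality $\Lambda(s)/s$ is nondecreasing. □

**Proof of Lemma 2.** Put $g(x,i)=G(x,i)-A_ix$, so that $|g(x,i)|\le C|x|^{1+\gamma}$ for $|x|\le K$. The matrices $M_{t,T}=M_TM_t^{-1}$ are nonnegative and have norm at most $e^{aT}B_T/B_t$. Variation of constants gives

$$X_T=M_Tx+\int_0^TM_{t,T}\big(g(X_t,I_t)-u_t\big)\,dt-\int_{[0,T]}M_{t,T}\,dD_t. \tag{A.2}$$

By Eq. (3) and $B_t\le1$, the integral containing $g$ has norm at most $C'B_T|x|^{1+\gamma}$, where $C'$ is nonrandom. The same estimate shows that $X_t^0=M_tx+O(|x|^{1+\gamma})$ uniformly for $t\le T$. Each component of $M_Tx$ is at least $\kappa_TB_T|x|$. Since $u$ and $dD$ are nonnegative, both bounds on the stock hold with $\omega=2C'|x|^\gamma/\kappa_T$.

Conditionally on the history up to $T$, the rest of any plan is a plan starting from $(X_T,I_T)$. If $\varphi\ge V$, its value is at most

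$$V(X_T,I_T)\le V((1+\omega)M_Tx,I_T)\le\varphi((1+\omega)M_Tx,I_T).$$

This proves Eq. (6).

For Eq. (7), follow the passive plan until $T$. Then discard down to the first rational vector $\xi$, in a fixed enumeration, that satisfies $(1-\omega)M_Tx\le\xi\le X_T^0$. Continue with a plan whose value is within $\eta$ of $V(\xi,I_T)$. Only countably many continuation plans are used, so this defines a measurable plan. If $\varphi\le V$, then $V(\xi,I_T)\ge\varphi((1-\omega)M_Tx,I_T)$. Letting $\eta\to0$ proves Eq. (7). □

**Proof of Lemma 4.** Let $v\gg0$ be the dominant right eigenvector of $A_1$, with $|v|=1$. By the Perron–Frobenius theorem there is $T_0>0$ such that, for every nonzero $\xi\ge0$,

$$(1-\eta/8)\,v\ll\frac{e^{T_0A_1}\xi}{|e^{T_0A_1}\xi|}\ll(1+\eta/8)\,v. \tag{A.3}$$

An *itinerary* from $i$ is a finite, possibly empty, sequence of events with positive rates, together with positive lengths for the intervals before, between and after them. It determines a total time $T$ and a value $M$ of $M_T$. The event times have a positive density, and $M$ depends continuously on them. Hence, with positive probability, $M_T$ lies in any given neighborhood of $M$ and $I_T$ is the final environment of the itinerary.

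We claim that for each $\ell>|e^{T_0A_1}y|$ there is an itinerary from $i$ that ends with a stay of length at least $T_0$ in environment 1 and has $|My|=\ell$.

Since $\Lambda(1)>0$, there are itineraries with $|My|$ arbitrarily large. Append at most $m$ events, one time unit apart, to reach environment 1, and then a stay of length $T_0$. By Eq. (A.1), this reduces $|My|$ by at most a fixed factor. We can therefore arrange that $|My|>\ell$.

Now multiply all durations, except for the final $T_0$ time units, by $\sigma\in(0,1]$. The norm $|My|$ is continuous in $\sigma$. As $\sigma\to0$, it tends to a limit no larger than $|e^{T_0A_1}y|$, because $b_{ik}\le1$. The intermediate value theorem proves the claim.

The same claim holds for $(y',i')$. Choose $\ell_0$ large and put $z=\ell_0v$. Apply the claim to $(y,i)$ with $\ell=(1-\eta/2)\ell_0$, and to $(y',i')$ with $\ell=(1+\eta/2)\ell_0$. By Eq. (A.3), the resulting matrices $M$ and $M'$ satisfy

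$$(1-\eta)z\ll My\ll z\ll M'y'\ll(1+\eta)z.$$

These are open conditions, so both events have positive probability. □
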